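# Diagonalizing Multiset Automata Using $2^{\Theta(m)}d$ States

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted automata with commuting transition matrices represent their inputs without regard to order, and they are cheapest to use when those matrices are diagonal. Every such automaton is known to be equivalent to a larger one whose matrices become simultaneously diagonalizable after an arbitrarily small perturbation. We study how much larger it has to be. For $d$ states and $m$ symbols, we show that (1) $2^{O(m)}d$ states always suffice, even if the whole vector of forward weights must be preserved, and (2) $2^{\Omega(m)}d$ states can be necessary whenever $d\ge 2\cdot4^m$. The same upper bound holds for the border rank of a form in $m$ variables whose partial derivatives span $d$ dimensions.

## 1. Introduction

The problem of replacing commuting matrices by diagonal ones appears in linear algebra (O'Meara & Vinsonhaler, 2006), in algebraic complexity (Ramya & Tengse, 2022; Bhargava & Tengse, 2024), and in the geometry of tensors, where it underlies the gap between cactus rank and border rank (Buczyński, 2026; Doležálek & Michałek, 2026). In machine learning, it determines how much is lost by training only diagonal automata on unordered data.

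DeBenedetto & Chiang (2020) prove that nothing is lost if states may be added: every weighted multiset automaton is equivalent to one whose transition matrices are *approximately simultaneously diagonalizable* (ASD). Starting from $d$ states and $m$ symbols, their construction uses $\binom{2m+d}{d-1}$ states, which grows like $d^{2m+1}$ for a fixed alphabet.

Classical results give some further information. For $m\le2$, no new states are needed (Motzkin & Taussky, 1955). For general $m$, the inequality of Lech (1960) presents an $m$-generated local algebra of dimension $d$ as a quotient of a complete intersection of dimension at most $m!\,d$. Complete intersections are limits of diagonal algebras, so this route gives $m!\,d$ states. But the factorial in Lech's inequality is sharp, as powers of the maximal ideal show, so complete intersections cannot do better.

In this paper, we show that the true overhead is singly exponential in $m$.

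- In Section 3, we prove that $2^{12(m+2)}d$ states suffice. In particular, polynomially many states suffice whenever $m=O(\log d)$, which neither of the bounds above gives. The new automaton also determines all the forward weights of the old one through a fixed linear map.
- In Section 4, we adapt a parameter count of Bernardi & Ranestad (2013) to show that an overhead approaching $2^{m-1}/(m+1)$ is necessary for large $d$. So the upper bound is optimal up to the base of the exponential.
- In Section 5, we deduce that every finite subscheme of $\mathbb C^m$ lies in a smoothable one at most $2^{O(m)}$ times as long, with corresponding bounds on the ranks of forms.

The constants are large, and the improvement is asymptotic.

## 2. Definitions

We begin with multiset automata and then restate their weights in terms of polynomials.

### 2.1. Multiset automata

Fix an alphabet $\{a_1,\dots,a_m\}$, and identify a multiset with its vector of counts $w\in\mathbb N^m$. All weights are complex, which includes real weights as a special case.

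**Definition 1.** A *multiset automaton* $M=(\lambda,\mu,\rho)$ with $d$ states consists of a row vector $\lambda\in\mathbb C^{1\times d}$, pairwise commuting matrices $\mu(a_1),\dots,\mu(a_m)\in\mathbb C^{d\times d}$, and a column vector $\rho\in\mathbb C^{d\times1}$. The *forward weights* of $w$ are
$$\mathrm{fw}_M(w)=\lambda\,\mu(a_1)^{w_1}\cdots\mu(a_m)^{w_m},$$
and the *weight* of $w$ is $\mathrm{fw}_M(w)\rho$. Two automata are *equivalent* if they give every multiset the same weight.

**Definition 2.** An automaton is *ASD* if its tuple of transition matrices is a limit of simultaneously diagonalizable tuples. It is *nilpotent* if all its transition matrices are nilpotent.

Throughout, $\|\cdot\|$ is the Euclidean norm on vectors and the operator norm on matrices.

### 2.2. Functionals

Let $R=\mathbb C[x_1,\dots,x_m]$. By a *functional* we mean a linear map from $R$ to a finite-dimensional space of row vectors. The *forward functional* of $M$ is
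$$F(p)=\lambda\,p(\mu),\qquad\text{where }p(\mu)=p(\mu(a_1),\dots,\mu(a_m)).$$
Thus $F(x^w)=\mathrm{fw}_M(w)$. Since $F(pq)=F(p)q(\mu)$, the kernel of $F$ is an ideal of codimension at most $d$.

A functional is *supported on* a finite set $Z\subset\mathbb C^m$ if it has the form $p\mapsto\sum_{z\in Z}p(z)c_z$ for some row vectors $c_z$. Diagonal automata have forward functionals of this form, with one point for each state. A functional is *local* if it vanishes on all monomials of sufficiently high degree. Nilpotent automata have local forward functionals.

**Definition 3.** An *$n$-point approximation* of a local functional $F$ is a sequence of functionals $F_j$ such that:

- $F_j(p)\to F(p)$ for every polynomial $p$,
- $F_j$ is supported on a set $Z_j$ of at most $n$ points, and
- all points of $Z_j$ tend to $0$ as $j\to\infty$.

The *cost* of $F$ is the least $n$ for which such an approximation exists.

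The cost is finite, because $F$ is a combination of partial derivatives at $0$, and these are limits of finite differences. We use the same definitions in any number of variables.

**Example 1.** Consider the four-state automaton with transitions $1\xrightarrow{a_1}2\xrightarrow{a_1}4$ and $1\xrightarrow{a_2}3\xrightarrow{a_2}4$, starting in state $1$. Its forward functional is
$$F(p)=\begin{bmatrix}p(0)&\partial_1p(0)&\partial_2p(0)&\tfrac12(\partial_1^2+\partial_2^2)p(0)\end{bmatrix}.$$
The points $(\pm\epsilon,0)$ and $(0,\pm \mathrm i\epsilon)$ give a four-point approximation as $\epsilon\to0$. For instance, the last coordinate is the limit of
$$\frac{p(\epsilon,0)+p(-\epsilon,0)-p(0,\mathrm i\epsilon)-p(0,-\mathrm i\epsilon)}{2\epsilon^2}.$$

A *polydisc* will always be a product of bounded open discs centered at $0$. For a polydisc $\Omega$, let $\mathcal H(\Omega)$ be the Hilbert space of square-integrable holomorphic functions on $\Omega$. Local functionals act boundedly on $\mathcal H(\Omega)$ through Taylor coefficients, and functionals supported on finite subsets of $\Omega$ act boundedly through evaluation.

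An ideal of codimension $n$ in $R$ is *smoothable* if it is a limit, in the Hilbert scheme, of ideals of $n$ distinct points. The following compactness lemma connects these notions.

**Lemma 1.** *Let $(F_j)$ be an $n$-point approximation of a nonzero local functional $F$.*

*(a) For every polydisc $\Omega$, we have $F_j\to F$ in operator norm on $\mathcal H(\Omega)$.*

*(b) There are a nilpotent ASD automaton with $n$ states and a matrix $B$ such that the automaton's forward functional $F'$ satisfies $F(p)=F'(p)B$ for all $p$. Moreover, $\ker F'$ is a smoothable ideal of codimension $n$.*

*Proof.* See Appendix A. ∎

## 3. Upper Bound

By Lemma 1, converting a nilpotent automaton amounts to bounding a cost. We do this in §3.1, and pass to arbitrary multiset automata in §3.2.

### 3.1. Nilpotent automata

**Theorem 2.** *The forward functional of a nilpotent multiset automaton with $d$ states and $m$ symbols has cost at most $2^{12(m+2)}d$.*

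Suppose the cost is $n$. We will attach to the functional a positive semidefinite matrix of trace $1$ and norm at most $2/n$. For $k$ copies of the automaton, the corresponding matrix has norm at most $(2/n)^k$.

An $n$-point approximation of one copy gives an approximation of $k$ copies by $n^k$ tuples of points. When $k$ is a large multiple of $d$, we show that only tuples with many repeated entries need to be counted, at the price of a factor $2^{O(mk)}$. If $n$ were too large, there would be too few such tuples for the matrix to have so small a norm.

To define the matrix, let $\Omega$ be a polydisc and $\psi$ a continuous real function on its closure $\overline\Omega$. Equip $\mathcal H(\Omega)$ with the equivalent inner product
$$\langle p,q\rangle_\psi=\int_\Omega p\,\bar q\,e^{-\psi}.$$

**Definition 4.** Let $G$ be a nonzero bounded functional on $\mathcal H(\Omega)$, and write its coordinates as $p\mapsto\langle p,g_i\rangle_\psi$ with $g_i\in\mathcal H(\Omega)$. Define a norm and a probability density by
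$$\|G\|_\psi^2=\sum_i\|g_i\|_\psi^2,\qquad \nu_{G,\psi}=\frac{\sum_i|g_i|^2e^{-\psi}}{\|G\|_\psi^2}.$$
A *feature map* is a column vector $v$ of polynomials with no common zero. Its *moment matrix* under a probability density $\nu$ is
$$C(v,\nu)=\int_\Omega\frac{vv^*}{\|v\|^2}\,d\nu .$$

**Lemma 3.** *The following hold.*

*(a) The number $\|G\|_\psi$ and the density $\nu_{G,\psi}\in L^1(\Omega)$ depend continuously on $G$ in operator norm and on $\psi$ in the uniform norm.*

*(b) If $t\mapsto\psi_t$ is differentiable in the uniform norm, then*
$$\frac{d}{dt}\log\|G\|^2_{\psi_t}=\int\dot\psi_t\,d\nu_{G,\psi_t}.$$

*(c) On a product of polydiscs, the density of $G\otimes G'$ for the weight $\psi(z)+\psi'(z')$ is $\nu_{G,\psi}(z)\,\nu_{G',\psi'}(z')$.*

*Proof.* Define the positive invertible operator $T_\psi$ by $\langle T_\psi p,q\rangle_0=\langle p,q\rangle_\psi$. It depends continuously on $\psi$. If $g_i^0$ represents the $i$th coordinate of $G$ for the weight $0$, then
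$$g_i=T_\psi^{-1}g_i^0,\qquad\|G\|_\psi^2=\sum_i\langle T_\psi^{-1}g_i^0,g_i^0\rangle_0 .$$
This proves (a). The derivative of the last expression along $\psi_t$ is
$$-\sum_i\langle\dot T_{\psi_t}g_i,g_i\rangle_0=\int\dot\psi_t\sum_i|g_i|^2e^{-\psi_t},$$
which proves (b). For (c), the coordinates of $G\otimes G'$ are represented by the products $g_i(z)g'_{i'}(z')$. ∎

The next two results bound moment matrices in opposite directions. The first says that a functional of high cost has a moment matrix with no large eigenvalue. Its proof is a minimization over changes of basis, in the manner of Kempf & Ness (1979) and Forster (2002).

**Proposition 4.** *If $F$ is a nonzero local functional of cost $n$, there are a polydisc $\Omega$ and a feature map $v$ such that, with $\psi=\log\|v\|^2$,*
$$\|C(v,\nu_{F,\psi})\|\le\frac2n.$$

*Proof.* See Appendix B. ∎

The second says that, for a functional supported on finitely many points, a definite share of the trace lies on the derivatives of the features at those points. It rests on a convexity theorem of Berndtsson (2009), which we apply by comparing an initial slope with a slope at infinity, following the approach of Berndtsson & Lempert (2016).

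**Proposition 5.** *Let $\Omega\subset\mathbb C^r$ be a polydisc, and let $G\neq0$ be supported on a finite set $Z\subset\Omega$. Let $(v_S)$ be a finite family of feature maps $\mathbb C^r\to\mathbb C^L$, and put $\psi=\mathbb E_S\log\|v_S\|^2$, where $S$ is uniformly random.*

*Let $U\subseteq\mathbb C^L$ be a subspace, $\ell$ a positive integer, and $\theta\in[0,1]$. Suppose that for each $z\in Z$, with probability at least $\theta$, all partial derivatives of $v_S$ at $z$ of orders $0,\dots,\ell-1$ lie in $U$. Then*
$$\dim U\cdot\max_S\|C(v_S,\nu_{G,\psi})\|\ \ge\ \theta-\frac r\ell .$$

*Proof.* See Appendix C. ∎

Neither result involves the number of states. That enters through an identity for several copies of the automaton.

Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_k)$ consist of $k$ blocks of $m$ variables. For a permutation $\sigma$ of $\{1,\dots,k\}$, write $\mathbf x^\sigma=(\mathbf x_{\sigma(1)},\dots,\mathbf x_{\sigma(k)})$. Define
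$$F^{\otimes k}\big(p_1(\mathbf x_1)\cdots p_k(\mathbf x_k)\big)=F(p_1)\otimes\cdots\otimes F(p_k).$$
If $F$ is the forward functional of $M$, this is the forward functional of the shuffle product of $k$ copies of $M$ on disjoint alphabets.

**Lemma 6.** *Let $F$ be the forward functional of a multiset automaton with $d$ states. There are scalars $c_\sigma$, indexed by the permutations of $\{1,\dots,k\}$ with at most $d$ fixed points, such that every polynomial $p$ in $2mk$ variables satisfies*
$$F^{\otimes k}\big(p(\mathbf x,\mathbf x)\big)=\sum_\sigma c_\sigma\,F^{\otimes k}\big(p(\mathbf x,\mathbf x^\sigma)\big).$$

*Proof.* The functional $F^{\otimes k}$ factors through the algebra $(R/\ker F)^{\otimes k}$, on which permutations act by exchanging factors. Since $\dim(R/\ker F)\le d$, antisymmetrizing any $d+1$ factors gives zero. Hence, if $\sigma$ fixes every element of a set $T$ of size $d+1$, then as operators on this algebra,
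$$\sigma=-\sum_{\tau\in\mathrm{Sym}(T),\ \tau\ne\mathrm{id}}\operatorname{sgn}(\tau)\,\sigma\tau .$$
Each $\sigma\tau$ on the right has fewer fixed points than $\sigma$. Starting from the identity and repeating this substitution, we obtain $\mathrm{id}=\sum c_\sigma\sigma$, where every $\sigma$ has at most $d$ fixed points.

So for any polynomial $q$, the polynomials $q(\mathbf x)$ and $\sum c_\sigma q(\mathbf x^\sigma)$ have the same image in the algebra. This remains true after multiplying both by any polynomial $q'(\mathbf x)$. The products $q'(\mathbf x)q(\mathbf x')$ span all polynomials $p(\mathbf x,\mathbf x')$, and the lemma follows. ∎

**Example 2.** For $d=2$ and $k=3$, the operator identity is
$$\mathrm{id}=(12)+(13)+(23)-(123)-(132).$$

To use Lemma 6, we mix $\mathbf x$ and $\mathbf x^\sigma$, taking each block from one or the other at random. This creates repeated blocks when $\sigma$ has few fixed points, but changes nothing when $\sigma$ is the identity.

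Two other features of the argument have precedents. Doubling the variables and working near the diagonal comes from Demailly et al. (2000). Using the spectrum of a moment matrix to control tensor powers is the idea behind the quantum functionals of Christandl et al. (2023).

*Proof of Theorem 2.* Let $F$ be the forward functional, which we may assume is nonzero. Let $n$ be its cost, and let $(F_j)$ be an $n$-point approximation with supports $Z_j$. Take $\Omega$, $v$ and $\psi$ from Proposition 4. Set
$$k=50000\,d,\qquad h=12000\,d,\qquad \ell=2.1\,mk,$$
all of which are integers.

We work on the polydisc $\Omega^k\times\Omega^k\subset\mathbb C^{2mk}$, with coordinates $(\mathbf x,\mathbf y)$. For $S\subseteq\{1,\dots,k\}$, let $\mathbf y_S$ be $\mathbf y$ with the blocks outside $S$ replaced by zero. Fix $\epsilon>0$ for now, and define
$$
\begin{aligned}
V(\mathbf x)&=v(\mathbf x_1)\otimes\cdots\otimes v(\mathbf x_k),\\
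v_{S,\epsilon}(\mathbf x,\mathbf y)&=V(\mathbf x+\epsilon\mathbf y_S),\\
\Psi_\epsilon&=\mathbb E_S\log\|v_{S,\epsilon}\|^2,
\end{aligned}
$$
where $S$ is a uniformly random subset. With the coefficients of Lemma 6, define the functionals
$$
\begin{aligned}
G(p)&=F^{\otimes k}\big(p(\mathbf x,0)\big),\\
G_j(p)&=\sum_\sigma c_\sigma\,F_j^{\otimes k}\Big(p\big(\mathbf x,(\mathbf x^\sigma-\mathbf x)/\epsilon\big)\Big).
\end{aligned}
$$
Lemma 6, applied to the polynomial $p(\mathbf x,(\mathbf x'-\mathbf x)/\epsilon)$, shows that $G_j(p)\to G(p)$ for every $p$. The functional $G_j$ is supported on the points
$$\big(\mathbf z,(\mathbf z^\sigma-\mathbf z)/\epsilon\big),\qquad \mathbf z\in Z_j^k,\quad\sigma\text{ with at most }d\text{ fixed points}.\tag{1}$$
There are at most $k!\,n^k$ of these, and they tend to $0$ as $j\to\infty$. By Lemma 1(a), $G_j\to G$ in operator norm. In particular, for large $j$, the functional $G_j$ is nonzero and supported inside our polydisc.

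Next, we count repeated entries. At a point (1), the tuple $\mathbf x+\epsilon\mathbf y_S$ has $i$th entry $\mathbf z_{\sigma(i)}$ if $i\in S$, and $\mathbf z_i$ otherwise. It therefore has at most $k-X$ distinct entries, where $X=|\sigma(S)\setminus S|$.

Let $s_i=1$ for $i\in S$ and $s_i=-1$ otherwise. A permutation moves equally many elements into and out of $S$, so
$$X=\frac14\sum_{i:\ \sigma(i)\ne i}\big(1-s_is_{\sigma(i)}\big).$$
Each product $s_is_{\sigma(i)}$ in this sum has mean $0$ and variance $1$. It is uncorrelated with all the other products, except for at most one when $i$ lies in a 2-cycle. Thus $\mathbb EX\ge(k-d)/4$ and $\operatorname{Var}X\le k/8$. Chebyshev's inequality gives
$$\Pr[X<h]\le\frac{6250\,d}{(499.75\,d)^2}<0.03.$$

Let $Y_j$ be the set of tuples in $Z_j^k$ with at most $k-h$ distinct entries. Such a tuple is specified by choosing $h$ positions that repeat earlier entries, an earlier position for each of them, and the values in the remaining positions. Hence
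$$|Y_j|\le2^kk^hn^{k-h}.$$

Let $U_j$ be the span of all partial derivatives of $V$ of order less than $\ell$ at the points of $Y_j$. Using $\binom{a+b}{b}\le(a+b)^{a+b}/(a^ab^b)$, the number of these derivatives at each point is
$$\binom{mk+\ell-1}{mk}\le\left(\frac{3.1^{3.1}}{2.1^{2.1}}\right)^{mk}\le7.1^{mk}.$$

By the chain rule, whenever $\mathbf x+\epsilon\mathbf y_S\in Y_j$, all derivatives of $v_{S,\epsilon}$ at $(\mathbf x,\mathbf y)$ of order less than $\ell$ lie in $U_j$. So Proposition 5 applies to $G_j$ with $r=2mk$ and $\theta=0.97$. Since $0.97-2/2.1>1/60$, it gives
$$7.1^{mk}\,2^kk^hn^{k-h}\cdot\max_S\big\|C(v_{S,\epsilon},\nu_{G_j,\Psi_\epsilon})\big\|\ \ge\ \frac1{60}.\tag{2}$$

Finally, we take two limits. First let $j\to\infty$ with $\epsilon$ fixed. By Lemma 3(a), inequality (2) holds with $G$ in place of $G_j$.

The functional $G$ does not depend on $\epsilon$, so we may then let $\epsilon\to0$. Uniformly on the closed polydisc, $v_{S,\epsilon}$ tends to $V(\mathbf x)$, which is bounded away from zero, and $\Psi_\epsilon$ tends to $\sum_i\psi(\mathbf x_i)$. Since $G$ is the tensor product of $F^{\otimes k}$ with evaluation at $\mathbf y=0$, Lemma 3(a) and (c) give, for every $S$,
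$$C(v_{S,\epsilon},\nu_{G,\Psi_\epsilon})\longrightarrow C(v,\nu_{F,\psi})^{\otimes k}.$$
This limit has norm at most $(2/n)^k$. Substituting into (2), we get
$$(4\cdot7.1^m)^k\,(k/n)^h\ge\frac1{60}.$$
As $k/h=25/6$, it follows that
$$n\le60^{1/h}\cdot4^{25/6}\cdot50000\cdot\big(7.1^{25/6}\big)^m\,d .$$
Here $60^{1/h}<1.001$, $4^{25/6}<323$ and $7.1^{25/6}<3600$. Therefore $n\le2^{24}\cdot2^{12m}d$. ∎

### 3.2. General case

We now allow arbitrary eigenvalues and obtain our main result.

**Theorem 7.** *For every multiset automaton $M$ with $d$ states and $m$ symbols, there is an equivalent ASD automaton $M'$ with at most*
$$2^{12(m+2)}\,d$$
*states. Moreover, there is a matrix $B$ such that $\mathrm{fw}_M(w)=\mathrm{fw}_{M'}(w)B$ for every multiset $w$.*

Like DeBenedetto & Chiang (2020), we begin by separating the eigenvalues, using the following standard fact.

**Lemma 8** (see O'Meara & Vinsonhaler, 2006). *Commuting complex matrices can be simultaneously conjugated to block diagonal matrices with the same block sizes, so that each block of each matrix has only one eigenvalue.*

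*Proof of Theorem 7.* Suppose first that each $\mu(a_i)$ has a single eigenvalue $z_i$. The matrices $\mu(a_i)-z_iI$ define a nilpotent automaton. If its forward functional is zero, one state suffices. Otherwise, Theorem 2 and Lemma 1(b) give a row vector $\lambda'$, an ASD tuple $\mu'$ of size at most $2^{12(m+2)}d$, and a matrix $B$ such that
$$\lambda\,p(\mu-z)=\lambda'\,p(\mu')\,B\qquad\text{for all }p\in R.$$
Taking $p=(x+z)^w$ shows that the matrices $\mu'(a_i)+z_iI$ give the required forward weights. These matrices are still ASD.

In general, apply this construction to each block of Lemma 8 and take the direct sum, absorbing the change of basis into $B$. A direct sum of ASD tuples is ASD, and the sizes of the original blocks add up to $d$. The final weights $\rho'=B\rho$ make $M'$ equivalent to $M$. ∎

Consequently, on any finite collection of multisets, the forward weights of $M$ can be matched to any accuracy by a diagonal automaton followed by a linear layer. The number of states does not depend on the collection or on the accuracy.

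## 4. Lower Bound

Let $N(m,d)$ be the least number such that every multiset automaton with $d$ states and $m$ symbols has an equivalent ASD automaton with at most that many states. In this section, we show that the exponential factor in Theorem 7 is needed even for equivalence alone. The argument is the comparison between cactus rank and generic rank made by Bernardi & Ranestad (2013), stated for automata.

**Proposition 9.** *If $d\ge2\cdot4^m$, then*
$$N(m,d)\ge\frac{(4/3)^m}{2(m+1)}\,d.$$
*For each fixed $m$, we also have $\liminf_{d\to\infty}N(m,d)/d\ge2^{m-1}/(m+1)$.*

*Proof.* Let $t$ be the largest integer with $2\binom{m+t}{m}\le d$. Since $\binom{2m}{m}\le4^m$, we have $t\ge m$.

Let $f$ be any function on multisets that vanishes on those of size greater than $2t+1$, and consider its shifts $w\mapsto f(u+w)$. There are $\binom{m+t}{m}$ choices of $u$ of size at most $t$, and all other shifts vanish on multisets of size greater than $t$. So the shifts span a space of dimension at most $2\binom{m+t}{m}\le d$.

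The shift operators on this space commute. With $f$ as the final vector and evaluation at the empty multiset as the initial vector, they form an automaton computing $f$, which we can pad to $d$ states.

On the other hand, the weight function of an ASD automaton with at most $n$ states is a pointwise limit of functions
$$w\mapsto\sum_{i=1}^nc_i\,z_i^w,\qquad c_i\in\mathbb C,\quad z_i\in\mathbb C^m.\tag{3}$$
Its restriction to multisets of size at most $2t+1$ therefore lies in a fixed variety of dimension at most $n(m+1)$. For this variety to contain every $f$, we need $n(m+1)\ge\binom{m+2t+1}{m}$. Since $d<2\binom{m+t+1}{m}$, we conclude that
$$\frac{N(m,d)}d\ge\frac1{2(m+1)}\prod_{i=1}^m\left(1+\frac t{t+1+i}\right).$$
Each factor of the product is at least $4/3$, and tends to $2$ as $d\to\infty$. ∎

Together with Theorem 7, this gives $N(m,d)=2^{\Theta(m)}d$ as $m\to\infty$, uniformly for $d\ge2\cdot4^m$.

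## 5. Ideals and Forms

Ideals of finite codimension need not be smoothable (Iarrobino, 1972). Our bound says how far one has to shrink an ideal to make it so.

**Proposition 10.** *Every ideal $I\subseteq R$ of codimension $d$ contains a smoothable ideal of codimension at most $2^{12(m+2)}d$.*

*Proof.* Suppose first that the only zero of $I$ is the origin. Multiplication by the variables on $R/I$, with initial vector $1$, defines a nilpotent automaton whose forward functional has kernel $I$. Theorem 2 and Lemma 1(b) give a smoothable ideal $\ker F'\subseteq I$ of the required codimension, again with the origin as its only zero.

In general, apply this at each zero of $I$ after a translation, and intersect the resulting ideals. Their zeros are distinct, so the intersection is smoothable and the codimensions add. ∎

Let $f$ be a form of degree $s$ in $m$ variables. Its *border rank* is the least $n$ such that $f$ is a limit of linear combinations of $n$ powers of linear forms. Its *cactus rank* is the least length of a finite subscheme of $\mathbb P^{m-1}$ whose homogeneous ideal annihilates $f$ by differentiation. Its *smoothable rank* is defined in the same way, using only smoothable subschemes.

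**Proposition 11.** *The border rank of $f$ is at most $2^{12(m+2)}$ times the dimension of the span of its partial derivatives of all orders. The smoothable rank of $f$ is at most $2^{12(m+2)}$ times its cactus rank.*

*Proof.* Differentiation on the span of the derivatives defines a multiset automaton whose weight on $w$ is $g(x^w)$, where $g(p)=(p(\partial)f)(0)$. By Theorem 7, $g$ is a pointwise limit of functionals of the form (3), with the stated number of terms. The first claim follows because
$$f(\xi)=\frac1{s!}\,g\big((\xi_1x_1+\dots+\xi_mx_m)^s\big).$$

For the second claim, place a scheme attaining the cactus rank in an affine chart and enlarge it using Proposition 10. Its ideal becomes smaller, so it still annihilates $f$. ∎

## 6. Conclusion

We have shown that making a multiset automaton ASD multiplies its number of states by at most a single exponential in the alphabet size, and that an exponential factor is unavoidable. The conversion preserves forward weights up to a linear map, and it gives the same bound for smoothing finite schemes and for comparing border rank with partial derivatives. The best base of the exponential lies between $2$ and $2^{12}$, and we have not determined it. Nor does our argument decide whether polynomially many states suffice when $m$ is much larger than $\log d$.

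## A. Proof of Lemma 1

We reduce both claims to a fixed finite-dimensional space by interpolation. Adding points with zero coefficients, assume that $|Z_j|=n$. Let $\mathcal B$ be the space of polynomials of degree less than $n$ in each variable, and put
$$\chi_{j,i}(\zeta)=\prod_{z\in Z_j}(\zeta-z_i).$$
These polynomials converge to $\zeta^n$ as $j\to\infty$.

Fix a torus in $\Omega$ that is a product of circles about $0$. For $j$ large enough that it surrounds $Z_j$, define $\pi_j:\mathcal H(\Omega)\to\mathcal B$ by Hermite's formula
$$(\pi_jp)(x)=\frac1{(2\pi \mathrm i)^m}\oint p(\zeta)\prod_{i=1}^m\frac{\chi_{j,i}(\zeta_i)-\chi_{j,i}(x_i)}{\chi_{j,i}(\zeta_i)\,(\zeta_i-x_i)}\,d\zeta .$$
By Cauchy's formula, $\pi_jp$ agrees with $p$ on $Z_j$.

The $i$th factor of the kernel is a polynomial in $x_i$. Its coefficients converge, uniformly on the torus, to those of $\sum_{a<n}x_i^a\zeta_i^{-a-1}$. Hence $\pi_j$ converges in operator norm to the map $\pi$ that truncates Taylor series to $\mathcal B$.

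We have $F_j=F_j|_{\mathcal B}\circ\pi_j$, and $F_j|_{\mathcal B}\to F|_{\mathcal B}$ in norm because $\mathcal B$ is finite-dimensional. Therefore $F_j\to F|_{\mathcal B}\circ\pi$ in operator norm. This limit agrees with $F$ on polynomials, and both depend on only finitely many Taylor coefficients, so it equals $F$. This proves (a).

For (b), let $W_j$ be the $n$-dimensional space of scalar functionals supported on $Z_j$. Every $g\in W_j$ satisfies $g=g\circ\pi_j$, so
$$\|g\|^2=\sum_{x^w\in\mathcal B}|g(x^w)|^2$$
defines a Hilbert norm on $W_j$. Consider the operators $(T_ig)(p)=g(x_ip)$ on $W_j$. The evaluations at the points of $Z_j$ form a common eigenbasis for them. Their norms are bounded independently of $j$, because $(T_ig)(x^w)=g(\pi_j(x_ix^w))$ and the maps $\pi_j$ converge.

Arrange an orthonormal basis of $W_j$ as the coordinates of a functional $F_j':R\to\mathbb C^{1\times n}$. Let $\mu_j(a_i)$ be the matrix of $T_i$ in this basis, and let $\lambda_j=F_j'(1)$. Let the columns of $B_j$ express the coordinates of $F_j$ in this basis. Then
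$$F'_j(p)=\lambda_j\,p(\mu_j),\qquad F_j(p)=F_j'(p)B_j .$$

The sequences $\lambda_j$, $\mu_j$ and $B_j$ are bounded, so along a subsequence they converge to some $\lambda'$, $\mu'$ and $B$. The tuple $\mu'$ is ASD, and in particular commuting. It is nilpotent because the eigenvalues of the $\mu_j(a_i)$ tend to zero. The functional $F'(p)=\lambda'p(\mu')$ satisfies $F(p)=F'(p)B$.

It remains to identify $\ker F'$. The matrix with rows $F'_j(x^w)$, for $x^w\in\mathcal B$, has orthonormal columns, and so does its limit. Thus some $n$ monomials form a basis of $R/\ker F'$. For large $j$ in the subsequence, they also form a basis of $R/\ker F_j'$, and the coordinates of each polynomial in this basis converge. This is convergence of $\ker F'_j$ to $\ker F'$ in the Hilbert scheme. Since $\ker F_j'$ is the ideal of $Z_j$, the limit is smoothable. ∎

## B. Proof of Proposition 4

We first turn the assumption on the cost into a uniform estimate. For a positive integer $D$, let $\Omega$ be the polydisc with all radii $1/D$, and let $\phi$ be the column vector of all monomials of degree at most $D$. Let $f_i$ be the column vector obtained by applying the $i$th coordinate of $F$ to the entries of $\phi$.

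For some $D$, the following holds: whenever $Z\subset\overline\Omega$ has fewer than $n$ points, some $f_i$ has distance at least $1/D$ from the span of $\phi(Z)$. Indeed, counterexamples for $D=1,2,\dots$ would give an $(n-1)$-point approximation of $F$.

Fix such a $D$. For every such $Z$, orthogonal projection gives a unit row vector $b$ such that the polynomial $p=b\phi$ satisfies
$$p|_Z=0,\qquad\|F(p)\|\ge1/D.\tag{4}$$

Let $A$ be an invertible matrix with $\|A\|\le1$. Since $\phi$ contains the constant $1$, the vector $A\phi$ is a feature map. Put
$$\psi_A=\log\|A\phi\|^2,\qquad u=\phi/\|A\phi\|.$$
Choose $z_1,\dots,z_n\in\overline\Omega$ successively, so that $z_i$ maximizes the distance $\gamma_i$ from $u(z_i)$ to the span of $u(z_1),\dots,u(z_{i-1})$. Then $\gamma_1\ge\dots\ge\gamma_n$, and
$$\gamma_n^n\le\gamma_1\cdots\gamma_n=\|u(z_1)\wedge\cdots\wedge u(z_n)\|\le|\det A|^{-1}.$$
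The last inequality holds because each $u(z_i)$ is the image of a unit vector under $A^{-1}$, and all singular values of $A^{-1}$ are at least $1$.

Apply (4) to $Z=\{z_1,\dots,z_{n-1}\}$. The resulting unit vector $b$ annihilates $u(Z)$, so throughout $\Omega$,
$$|p|\,e^{-\psi_A/2}=|bu|\le\gamma_n\le|\det A|^{-1/n}.$$
Since $\|F(p)\|\le\|F\|_{\psi_A}\|p\|_{\psi_A}$, it follows that
$$\|F\|_{\psi_A}^2\ge\frac{|\det A|^{2/n}}{D^2\operatorname{vol}(\Omega)}.\tag{5}$$

Now consider the function
$$\Phi(A)=\log\|F\|_{\psi_A}^2-\frac2n\log|\det A|^2$$
on invertible matrices of norm at most $1$. It is continuous by Lemma 3(a). By (5), it is at least a constant minus $\frac1n\log|\det A|^2$, so it tends to $+\infty$ as $\det A\to0$. Its sublevel sets are therefore compact, and it attains a minimum at some $A$. Set $v=A\phi$ and $\psi=\psi_A$.

For a unit vector $\xi$ and $t\ge0$, the matrix
$$A_t=\big(I-\xi\xi^*+e^{-t/2}\xi\xi^*\big)A$$
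is again invertible and of norm at most $1$. It satisfies
$$\log|\det A_t|^2=\log|\det A|^2-t,\qquad\frac{d}{dt}\psi_{A_t}\Big|_{t=0}=-\frac{|\xi^*v|^2}{\|v\|^2}.$$
By minimality and Lemma 3(b),
$$0\le\frac d{dt}\Phi(A_t)\Big|_{t=0}=-\xi^*C(v,\nu_{F,\psi})\,\xi+\frac2n .$$
The moment matrix is positive semidefinite and $\xi$ was arbitrary, so its norm is at most $2/n$. ∎

## C. Proof of Proposition 5

We use the positivity of curvature of families of weighted Bergman spaces, in the following dual form.

**Theorem 12** (Berndtsson, 2009, Theorem 1.1; see also Berndtsson & Lempert, 2016). *Let $\Omega\subset\mathbb C^r$ be a bounded pseudoconvex domain, such as a polydisc. Let $\psi(\tau,z)$ be smooth and plurisubharmonic on $\mathbb C\times\mathbb C^r$. For every nonzero bounded scalar functional $g$ on the square-integrable holomorphic functions on $\Omega$, the function $\tau\mapsto\log\|g\|_{\psi(\tau,\cdot)}$ is subharmonic.*

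Let $P$ be the orthogonal projection onto $U$. For real $t$, define
$$
\begin{aligned}
\psi_t&=\mathbb E_S\log\big(\|(I-P)v_S\|^2+e^{-t}\|Pv_S\|^2\big),\\
H(t)&=\log\|G\|_{\psi_t}^2 .
\end{aligned}
$$
Note that $\psi_0=\psi$. We show that $H$ is convex, and then compare its slope at $0$ with its growth at infinity.

With $t=\operatorname{Re}\tau$, each term of $\psi_t$ is the logarithm of the squared norm of the nowhere vanishing holomorphic map
$$(\tau,z)\mapsto(I-P)v_S(z)+e^{-\tau/2}Pv_S(z).$$
So $\psi_{\operatorname{Re}\tau}(z)$ is smooth and plurisubharmonic. A subharmonic function that depends only on $\operatorname{Re}\tau$ is convex. By Theorem 12, the squared norm of each nonzero coordinate of $G$ is therefore log-convex in $t$. Sums of log-convex functions are log-convex, so $H$ is convex.

By Lemma 3(b), the slope at $0$ satisfies
$$-H'(0)=\mathbb E_S\operatorname{tr}\big(P\,C(v_S,\nu_{G,\psi})\big)\le\dim U\cdot\max_S\|C(v_S,\nu_{G,\psi})\|.\tag{6}$$

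Now let $t\to\infty$. The implied constants below may depend on all the fixed data, but not on $t$ or $p$. For $z\in Z$, let $\Delta$ be the ball of radius $e^{-t/(2\ell)}$ about $z$, which lies in $\Omega$ for large $t$.

For at least a fraction $\theta$ of the indices $S$, the map $(I-P)v_S$ vanishes to order at least $\ell$ at $z$. For these indices, $\|(I-P)v_S\|^2=O(e^{-t})$ on $\Delta$, so the corresponding term of $\psi_t$ is at most $-t+O(1)$ there. The remaining terms are bounded above by a constant. Hence
$$\psi_t\le-\theta t+O(1)\qquad\text{on }\Delta .$$

The volume of $\Delta$ is a constant times $e^{-tr/\ell}$. For $p\in\mathcal H(\Omega)$, the mean value inequality gives
$$|p(z)|^2\le\frac1{\operatorname{vol}(\Delta)}\int_\Delta|p|^2\le O\big(e^{-(\theta-r/\ell)t}\big)\,\|p\|_{\psi_t}^2 .$$
Each coordinate of $G$ is a fixed finite combination of evaluations at points of $Z$, so
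$$H(t)\le-(\theta-r/\ell)\,t+O(1).$$

By convexity, $H(t)\ge H(0)+tH'(0)$. Dividing by $t$ and letting $t\to\infty$ gives $-H'(0)\ge\theta-r/\ell$. Together with (6), this proves the proposition. ∎
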